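\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicthen{\relax}
\algrenewcommand\algorithmicdo{\relax}

\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Computing the frontier of the closed eBH procedure:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The frontier of the closed eBH procedure gives, for each $r$,
  the smallest level at which exactly $r$ hypotheses can be rejected.
  Vovk (2026) showed that it is attained by rejecting the largest e-values
  and can be computed in quadratic time and linear memory.
  His proof combines an exchange argument
  with a study of tangents to a convex polygonal line.
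  This note gives a shorter proof of the same theorem, for the same algorithm,
  that needs neither.
  It rests on one observation:
  the algorithm starts from the list of all e-values
  and only deletes those that are at least as large as the current mean.
\end{abstract}

\section{Introduction}

The closed eBH procedure of Xu et al.\ \cite[(7)]{Xu}
turns arbitrarily dependent e-values into rejection sets
with a controlled false discovery rate.
A researcher who chooses its level post hoc needs to know
the best level available for each number of rejections.
Vovk \cite[Theorem~8]{Vovk-Nov} proved that a version
of an algorithm of Vovk and Wang \cite[Algorithm~4]{VW}
finds all these levels in quadratic time,
and so solves the problem of choosing the rejection set of greatest utility.
The purpose of this note is to prove that theorem more simply.

The definitions are collected in Sect.~\ref{sec:procedures}.
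In Sect.~\ref{sec:frontier} we state the algorithm and the theorem,
give a proof that relies on no earlier results,
and compare it with related arguments.
Section~\ref{sec:conclusion} is a brief summary.

We write $[n]:=\{1,\dots,n\}$, with $[0]:=\emptyset$,
and adopt the conventions $\min\emptyset:=\infty$ and $c/0:=\infty$ for $c>0$.
Monotonicity is never required to be strict.
A real number occupies one unit of memory,
and an arithmetic operation or a comparison takes one unit of time.

\section{The closed and relative eBH procedures}
\label{sec:procedures}

The theorem is about realized e-values, and so no probability will be needed.
We are given $K$ real numbers
\begin{equation}\label{eq:sorted}
  0\le e_1\le\dots\le e_K,
\end{equation}
the e-values for $K$ hypotheses.
For a nonempty $I\subseteq[K]$,
let $e_I$ be the arithmetic mean of $e_\ell$, $\ell\in I$;
let $e_\emptyset:=1$.
At level $\alpha$, the \emph{closed eBH procedure}
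permits rejecting a set $R\subseteq[K]$ when
\begin{equation}\label{eq:closed}
  \alpha e_I\ge\frac{|I\cap R|}{\max(|R|,1)}
  \quad\text{for all $I\subseteq[K]$}.
\end{equation}
Its post hoc version, the \emph{relative eBH procedure} \cite[Sect.~3]{Vovk-Nov},
reports for each $R$ its \emph{level}
\begin{equation}\label{eq:level}
  \alpha_R:=\min\{\alpha\in[0,1]\mid\text{\eqref{eq:closed} holds}\}.
\end{equation}

The researcher's preferences are expressed by a real-valued utility $F(r,\alpha)$,
increasing in the number $r$ of rejections and decreasing in $\alpha\in[0,1]$;
in addition, $F(r,\infty):=-\infty$.
Her problem is
\begin{equation}\label{eq:objective}
  F(|R|,\alpha_R)\to\max,
  \quad R\subseteq[K].
\end{equation}

\section{Computing the frontier by deletions}
\label{sec:frontier}

The numbers
\[
  \alpha^*_r:=\min_{R\subseteq[K]:|R|=r}\alpha_R,
  \quad r=0,\dots,K,
\]
form the \emph{frontier}.
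Let $R_r:=[K]\setminus[K-r]$ be the set indexing the $r$ largest e-values.
Algorithm~\ref{alg:frontier} is Vovk's, with no changes to its steps;
\textbf{break} terminates the loop over $i$.

\begin{algorithm}[bt]
  \caption{Vovk's algorithm for the frontier \cite[Algorithm~1]{Vovk-Nov}}
  \label{alg:frontier}
  \begin{algorithmic}[1]
    \Require The e-values \eqref{eq:sorted}.
    \Ensure $\alpha^*_0,\dots,\alpha^*_K$.
    \State $s_0:=0$
    \For{$k=1,\dots,K$}
      \State $s_k:=s_{k-1}+e_k$
    \EndFor
    \State $\alpha^*_0:=0$
    \For{$r=1,\dots,K$}
      \State $k:=K-r$
      \State $M:=0$
      \For{$j=0,\dots,r-1$}
        \State $\sigma_j:=s_{K-j}-s_{K-r}$
        \State $\texttt{slope}:=\frac{s_k+\sigma_j}{k+r-j}$
        \For{$i=k-1,\dots,0$} \Comment{skipped if $k=0$}
          \State $\texttt{new\_slope}:=\frac{s_i+\sigma_j}{i+r-j}$
          \If{$\texttt{new\_slope}>\texttt{slope}$} \textbf{break}\label{ln:break}
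          \EndIf
          \State $k:=i$
          \State $\texttt{slope}:=\texttt{new\_slope}$
        \EndFor
        \State $M:=\max(M,(r-j)/\texttt{slope})$\label{ln:M}
      \EndFor
      \If{$M\le r$}
        \State $\alpha^*_r:=M/r$
      \Else
        \State $\alpha^*_r:=\infty$
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

We will read \texttt{slope} as the mean of a shrinking list of e-values.
For example, for the e-values $(1,6,8,9,12)$ and $r=2$ the successive lists are
\[
  (1,6,8,\mathbf{9},\mathbf{12})
  \to(1,6,\mathbf{9},\mathbf{12})
  \to(1,6,\mathbf{9})
  \to(1,\mathbf{9}),
\]
with the rejected e-values in boldface.
Line~\ref{ln:M} uses the second and fourth means, $7$ and $5$,
which gives $M=\max(2/7,1/5)$ and $\alpha^*_2=1/7$.

\begin{theorem}[{\cite[Theorem~8]{Vovk-Nov}}]\label{thm:main}
  On any input \eqref{eq:sorted},
  Algorithm~\ref{alg:frontier} outputs the frontier,
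  using time $O(K^2)$ and memory $O(K)$.
  We have $\alpha_{R_r}=\alpha^*_r$ for all $r\in\{0,\dots,K\}$,
  and $R_{r^*}$ solves \eqref{eq:objective}
  for every maximizer $r^*$ of $F(r,\alpha^*_r)$.
\end{theorem}

\begin{proof}
  The case $r=0$ is covered by $\alpha_\emptyset=0$.
  Fix $r\in[K]$ and set $m:=K-r$.
  For the current values of $j$ and $k$, let $v:=r-j$ and
  \[
    J:=[k]\cup\{m+1,\dots,m+v\}.
  \]
  Initially $J=[K]$.
  In lines~\ref{ln:break} and~\ref{ln:M} we have $\texttt{slope}=e_J$,
  and in line~\ref{ln:break}, where $i=k-1$,
  we have $\texttt{new\_slope}=e_{J\setminus\{k\}}$.

  Deleting a number from a list raises the mean
  if and only if that number is below the mean.
  So the loop over $i$ deletes $k$ from $J$ for as long as $k>0$ and $e_k\ge e_J$.
  Passing to the next $j$ deletes $m+v$, whose e-value is the largest in $J$.
  Thus only e-values that are at least the current mean get deleted.
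  The mean therefore never rises,
  and a deleted e-value never falls below it.
  Whenever line~\ref{ln:M} is reached, we consequently have
  \begin{equation}\label{eq:split}
    e_\ell<e_J\text{ for $1\le\ell\le k$},
    \qquad
    e_\ell\ge e_J\text{ for $k<\ell\le m$}.
  \end{equation}
  At that moment $J$ has the following two properties.
  \begin{itemize}
  \item[(a)]
    \emph{If $|I\cap R_r|=v$, then $e_I\ge e_J$.}
    Of the differences $e_\ell-e_J$, the set $J$ picks the $v$ smallest inside $R_r$
    and, by \eqref{eq:split}, exactly the negative ones outside $R_r$.
    Hence $\sum_{\ell\in I}(e_\ell-e_J)\ge\sum_{\ell\in J}(e_\ell-e_J)=0$.
  \item[(b)]
    \emph{If $|R|=r$, then some $I$ satisfies $|I\cap R|\ge v$ and $e_I\le e_J$.}
    As $R$ omits only $m$ indices, it has at least $v$ elements in $[m+v]$.
    Let $I$ be a subset of $[m+v]$ of size $k+v$
    containing $[k]$ and $v$ of these elements.
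    Among all subsets of $[m+v]$ of size $k+v$ that contain $[k]$,
    the set $J$ has the largest mean.
  \end{itemize}

  Line~\ref{ln:M} is reached once for each $v\in[r]$, say with $J=J_v$,
  and so in the end $M=\max_v v/e_{J_v}$.
  For $\alpha\in[0,1]$, the condition $\alpha\ge M/r$ thus says that
  $\alpha e_{J_v}\ge v/r$ for all $v\in[r]$.
  By (a), this is sufficient for $R_r$ to satisfy \eqref{eq:closed}
  (sets $I$ disjoint from $R_r$ impose no constraint).
  By (b), it is necessary for any $R$ of size $r$ to satisfy \eqref{eq:closed}.
  Therefore,
  \[
    \alpha_{R_r}=\alpha^*_r=\min\{\alpha\in[0,1]\mid\alpha\ge M/r\},
  \]
  which is what the algorithm outputs.

  For each $r$, line~\ref{ln:break} is executed at most $K$ times:
  it leads to a deletion at most $m$ times and to \textbf{break} at most $r$ times.
  The total time is therefore $O(K^2)$,
  and the arrays $s$, $\sigma$, and $\alpha^*$ take memory $O(K)$.
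  Finally, for every $R\subseteq[K]$,
  \[
    F(|R|,\alpha_R)
    \le F(|R|,\alpha^*_{|R|})
    \le F(r^*,\alpha^*_{r^*})
    =F(|R_{r^*}|,\alpha_{R_{r^*}}).
    \qedhere
  \]
\end{proof}

\begin{remark}
  In the revised version \cite[Theorem~10]{Vovk-Dec} of the theorem,
  levels may exceed $1$ and the algorithm always outputs $M/r$.
  To prove that version, replace $[0,1]$ by $[0,\infty)$ throughout.
\end{remark}

\begin{remark}
  Since $|J_v\cap R_r|=v$, property (a) gives
  $e_{J_v}=\min_{I:|I\cap R_r|=v}e_I$.
  So we have also verified that the values of \texttt{slope} in line~\ref{ln:M}
  are the entries of the discovery e-matrix, as defined in \cite[(22)]{Vovk-Dec}.
\end{remark}

The proof in \cite[Sect.~4]{Vovk-Nov} has four stages.
It first shows that $R_r$ is optimal
by transforming an arbitrary $R$ into $R_r$ one exchange at a time,
with a case analysis over $I$ at each exchange (cf.\ \cite[Lemma~52]{Xu}).
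It then reduces the minimization over $I$ to a one-parameter family of sets.
Next, following \cite[Sect.~9]{VW},
it represents the means of these sets as slopes
and deduces their unimodality from the convexity of the partial sums.
Lastly, by comparing slopes in two cases,
it shows that the point of tangency moves to the left as $j$ grows.
Here the first stage is replaced by the count in (b),
and the other three by \eqref{eq:split} and the inequality in (a).
The main saving is that we never have to show in advance
that the minimizer lies within the algorithm's reach:
the set at which the algorithm stops is compared directly with all its competitors.

Some of the ingredients are familiar.
Certifying the minimum of a ratio by minimizing a difference, as in (a),
is a standard device of fractional programming \cite{Dinkelbach};
see \cite{EH} for its use with averages over subsets.
For e-values, Hartog and Lei \cite[Theorem~4.2]{HL} derive their rule for e-Holm
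from the fact that the least favourable set takes in all e-values below the threshold.
Generating candidate sets by successive deletions from the full set
is known as peeling in the study of dense subgraphs (see, e.g., \cite{Charikar}).
The revised paper \cite{Vovk-Dec} retains the exchange argument
and the geometric construction in its Sects~4.1--4.2.
Its introduction also announces, for Sect.~6,
a water-filling interpretation of discovery e-matrices and of the algorithms for them.
I have seen that version only as far as the statement of its Theorem~10.
The interpretation may well include \eqref{eq:split} as a description of the minimizing set,
and I claim no novelty for that description.

\section{Conclusion}
\label{sec:conclusion}

Algorithm~\ref{alg:frontier} is correct because it never deletes an e-value below the current mean.
Each set $J_v$ that it finds serves two purposes:
it is least favourable for $R_r$,
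and it yields a set at least as unfavourable for any other rejection set of size $r$.
The correctness of the algorithm and the optimality of $R_r$ are thus obtained together,
and neither ties nor zero e-values require separate treatment.

\end{document}
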